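\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{How Much Faster Can Lax-Back Orders Be Constructed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Brinkmeier's algorithm \cite{Bri06} minimizes a monotone and consistent symmetric set function $d$ on
$n$ elements with $O(n^3)$ oracle calls, by constructing a sequence of lax-back orders with a threshold
$\tau$. We determine how much the threshold can save. If $d$ is the connectivity function of an integer
valued submodular function and $1\leq\tau\leq n$ is an integer, then $O(\tau n^2\log(2n/\tau))$ calls
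suffice for all orders together, and for $\tau\geq 9$ some such functions require $\Omega(\tau n^2)$
calls. For general $d$ at most a constant factor can be saved: $\Omega(n^3)$ calls are required even if
$\tau=3$ and $d$ takes only the values $0,1,2,3$. The cubic bound also holds for real valued symmetric
submodular functions. The lower bounds apply to every randomized algorithm which outputs the orders,
however it finds them. They do not apply to algorithms which minimize $d$ by other means.

\bigskip

\parindent0pt
{\em Keywords:} symmetric set function, submodular function, lax-back order, oracle complexity, lower bound
\end{abstract}

\section{Introduction}

Consider a set $V$ of $n$ elements and a function $d$ which assigns a real number $d(S,T)=d(T,S)$ to any
two disjoint subsets of $V$. Following Rizzi \cite{Riz00}, we call $d$ {\em monotone} if enlarging $T$ never
decreases $d(S,T)$, and {\em consistent} if
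$$ d(S,R)\geq d(T,R) \quad\Longrightarrow\quad d(S,R\cup T)\geq d(S\cup R,T) $$
for all pairwise disjoint $R,S,T$. A {\em minimum bipartition} is a set $\emptyset\neq S\neq V$ for which
$d(S,V\setminus S)$ is smallest. We denote this smallest value by $\lambda$. Two kinds of such functions
will be used.

\begin{example}\label{exp:submod}
Let $f$ be submodular with $f(\emptyset)=0$. Its {\em connectivity function}
$$ c_f(S,T)=f(S)+f(T)-f(S\cup T) $$
is nonnegative, monotone and consistent \cite{Riz00}. If $f$ is symmetric, then $c_f(S,V\setminus S)=2f(S)$.
\end{example}

\begin{example}\label{exp:hyper}
Given a hypergraph on $V$ with nonnegative weights, let $g(U)$ be the weight of the edges contained in
$U$. Then $-g$ is submodular, and $c_{-g}(S,T)$ is the weight of the edges {\em split} by $(S,T)$. These
are the edges which lie in $S\cup T$ and meet both $S$ and $T$.
\end{example}

The minimum cut algorithm of Nagamochi and Ibaraki \cite{NI92} (see also \cite{SW97}) repeatedly orders
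the vertices greedily and contracts the last two. Queyranne \cite{Que98} carried it over to symmetric
submodular functions, and Rizzi \cite{Riz00} to all monotone and consistent $d$. Both need $O(n^3)$ oracle
calls. Brinkmeier \cite{Bri06} observed that a {\em lax oracle} $F(S,T;\tau)=\min\{\tau,d(S,T)\}$ is
enough, where $\tau$ is the best value found so far. The resulting {\em lax-back orders} may be easier to
construct, and they may allow several contractions at once. For integer weighted graphs of minimum degree
$\delta$ this leads to running time $O(\delta n^2)$ \cite{Bri07}. A similar bound for unweighted hypergraphs
is due to Chekuri and Xu \cite{CX18}. For functions given by an oracle, \cite{Bri06} leaves open whether
the threshold guarantees any gain.

We answer this question. Let $d=c_f$ for an integer valued submodular $f$. Then the orders can be
constructed deterministically with $O(\tau n^2\log(2n/\tau))$ calls in total, for every integer threshold
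$1\leq\tau\leq n$ (theorem \ref{thm:upper}). Hence a minimum bipartition is found with
$O((\lambda+1)n^2\log n)$ calls, however large the other values of $f$ are. For $9\leq\tau\leq n$, no way
of constructing the orders saves more than the logarithmic factor (theorem \ref{thm:submod}; the hard
functions $f$ are not symmetric).

Without submodularity the gain disappears. There are monotone and consistent functions with values in
$\{0,1,2,3\}$, and thus with $\delta\leq 3$, whose orders cost $\Omega(n^3)$ calls (theorem \ref{thm:three}).
The same number is required for some real valued symmetric submodular functions, and so for Queyranne's
algorithm (theorem \ref{thm:symm}). In these bounds the algorithm may use an exact oracle, ask arbitrary
questions, choose first elements and break ties as it likes, and reuse everything it has learned in earlier
rounds. It must, however, output the orders. We prove no new lower bound for minimization as such.

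For comparison, Fox and Woodruff \cite{FW26} report that no deterministic $o(n^3)$ bound is known for
general symmetric submodular functions; the recent orders of Iwata and Konno \cite{IK26} are cubic as well.
For integer values in $[-M,M]$ and an exact oracle, Chekuri and Quanrud \cite{CQ21} give a randomized
algorithm with $\tilde O(n^2\log(nM))$ calls. Applying the algorithm of Chakrabarty, Lee, Sidford and Wong
\cite{CLSW17} $n-1$ times gives a deterministic one with $O(n^2M^3\log n)$ calls. We know of no earlier
subcubic bound in terms of $\lambda$ alone. Our search through a binary tree is modelled on the gradient
updates of \cite{CLSW17}, whose analysis needs the bound $M$. Lemma \ref{lem:exchange} takes its place.

The known lower bounds for unrestricted deterministic algorithms are nearly linear. They are $2n-2$ for
symmetric submodular functions \cite{LLSZ21}, and $\Omega(n\log n)$ for monotone and consistent functions,
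by the communication complexity of connectivity \cite{HMT88}. The closest relative of our lower bounds is
the proof in \cite{CLSW17} that subgradient methods need $\Omega(n)$ subgradients, which likewise concerns
one family of algorithms. Hiding a chain of sets which has to be uncovered step by step is a standard
device, used for instance in \cite{CGJS22}. What is needed in addition here is a way to force a fresh chain
upon each of $\Omega(n)$ rounds.

The paper is organized as follows. Section 2 recalls Brinkmeier's algorithm and says what it means to
implement it. Section 3 contains the faster construction for submodular functions, and section 4 the lower
bounds.

\section{Lax-Back Orders and Runs}

We write $v$ for $\{v\}$. For an order $v_1,\dots,v_n$ of $V$ let $V_i=\{v_1,\dots,v_i\}$, and call
$d(v_i,V_{i-1})$ the {\em back value} of $v_i$. The order is a {\em lax-back order with threshold $\tau$} if
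$$ \min\{\tau,d(v_i,V_{i-1})\}\geq\min\{\tau,d(v_j,V_{i-1})\}\quad\text{ for } 1<i<j\leq n. $$
It then has this property for all smaller thresholds, too. A partition $\cV$ of $V$ is regarded as a ground
set whose elements are the classes, and $d$ is evaluated on their unions. This preserves monotonicity and
consistency, and it turns $c_f$ into the connectivity function of a submodular function on $\cV$.

\begin{lemma}[Brinkmeier {\cite[lemmas 2.3 and 3.1]{Bri06}}]\label{lem:bri}
Let $d$ be monotone and consistent.
\begin{enumerate}
\item The function $\min\{\tau,d\}$ is monotone and consistent.
\item If a set $S$ separates the elements $v_{i-1}$ and $v_i$ of a lax-back order with threshold $\tau$, then
$d(S,V\setminus S)\geq\min\{\tau,d(v_i,V_{i-1})\}$.
\end{enumerate}
\end{lemma}

The algorithm {\em OptimalSet} of \cite{Bri06} starts with the partition into singletons and a threshold
$\tau=\tau_0$. In each round it constructs a lax-back order of the classes. If the back value of the last
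class is below $\tau$, then this class is recorded and its back value becomes the new $\tau$. Afterwards
every class with back value at least $\tau$ is joined to its predecessor. The algorithm stops when one
class is left.

In \cite{Bri06}, $\tau_0$ is $\infty$ or the minimum degree $\min_v d(v,V\setminus v)$. We allow any
$\tau_0$. By lemma \ref{lem:bri}, a set whose value is below the final threshold would remain a union of
classes until the end, which is impossible. So the final threshold is $\min\{\tau_0,\lambda\}$, and if
$\lambda<\tau_0$, the class recorded last is a minimum bipartition.

For the lower bounds we keep only the following features. Let $\tau\leq\lambda$. A {\em $\tau$-run} is a
sequence of rounds leading from the partition into singletons to a single class, such that in each round
\begin{itemize}
\item a lax-back order with threshold $\tau$ of the current classes is given,
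\item the last two classes are joined, and
\item any further classes with back value at least $\tau$ may be joined to their predecessors.
\end{itemize}
The thresholds used by Brinkmeier, Rizzi and Queyranne are $\infty$ or values of bipartitions. Hence every
execution of their algorithms is a $\tau$-run for every $\tau\leq\lambda$. We say that a randomized
algorithm {\em constructs $\tau$-runs} for a family of functions if, for each member, it outputs the orders
and joins of some $\tau$-run with probability at least $1/2$. We count its oracle calls in the worst case
and place no limit on its other computations.

\section{Faster Orders for Submodular Functions}

Throughout this section $d=c_f$, where $f$ is submodular and integer valued with $f(\emptyset)=0$.

\subsection{Construction of Lax-Back Orders}

The expensive part of constructing an order is to update the keys $\min\{\tau,d(u,L)\}$ after an element $v$
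has been appended to the list $L$. We detect the changes by looking at $v$ instead of $u$. Put
$g(U)=\sum_{u\in U}f(u)-f(U)$. Then $g\geq 0$, $g(\emptyset)=0$ and $d(v,U)=g(U\cup v)-g(U)$. Consequently
\begin{equation}\label{eq:swap}
d(u,L\cup v)-d(u,L)=d(v,L\cup u)-d(v,L).
\end{equation}
So if adding a whole set $A$ to $L$ does not raise the value of $v$, then no key in $A$ changes. The next
lemma shows that a fixed set $A$ rarely fails this test.

\begin{lemma}\label{lem:exchange}
For every order $v_1,\dots,v_n$ and every $A\subseteq V$,
$$ \sum_{v_i\notin A}\bigl(d(v_i,V_{i-1}\cup A)-d(v_i,V_{i-1})\bigr)\leq\sum_{v_i\in A}d(v_i,V_{i-1}). $$
\end{lemma}
\begin{proof}
By telescoping, $\sum_{v_i\notin A}d(v_i,V_{i-1}\cup A)=g(V)-g(A)$, while the sum of all back values is
$g(V)$. Hence the right side exceeds the left side by $g(A)\geq 0$.
\end{proof}

Fix a numbering of $V$ and an integer $h\geq 0$. For $0\leq j\leq h$, cut the numbering into consecutive
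{\em blocks of level $j$} of size $2^j$, the last of which may be shorter. A block of level $j\geq 1$ is
the union of at most two blocks of level $j-1$, its {\em children}. Algorithm \ref{alg:order} applies the
above test to the blocks from the top down.

\begin{algorithm}[t]
\caption{Lax-Back-Order with Block Tests}\label{alg:order}
\KwIn{A lax oracle $F$ for $d=c_f$, an integer threshold $\tau\geq 1$, and $h\geq 0$}
\KwOut{A lax-back order $L$ with threshold $\tau$}
\BlankLine
$L:=()$, and $\mathrm{key}(u):=0$ for all $u\in V$\;
\While{$L$ does not contain all of $V$}{
  choose $v\notin L$ with maximum key\;
  \eIf{$\mathrm{key}(v)=\tau$}{
    $\mathrm{key}(u):=F(u,L\cup v;\tau)$ for all $u\notin L\cup v$\;
  }{
    let $Q$ be the set of blocks of level $h$\;
    \While{$Q\neq\emptyset$}{
      remove a block $A$ from $Q$\;
      \If{$F(v,(L\cup A)\setminus v;\tau)>\mathrm{key}(v)$}{
        \eIf{$A=\{u\}$ has level $0$}{
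          $\mathrm{key}(u):=F(u,L\cup v;\tau)$\;
        }{
          add the children of $A$ to $Q$\;
        }
      }
    }
  }
  append $v$ to $L$\;
}
\end{algorithm}

\begin{lemma}\label{lem:order}
Algorithm \ref{alg:order} constructs a lax-back order with threshold $\tau$. If $H$ elements of this order
have back value at least $\tau$, then it makes at most
$$ n\lceil n/2^h\rceil+2(h+1)(\tau+H)n+Hn $$
oracle calls.
\end{lemma}
\begin{proof}
We claim that $\mathrm{key}(u)=\min\{\tau,d(u,L)\}$ for all $u\notin L$ whenever an element is chosen. This
is true at the start, and it is clearly restored if $\mathrm{key}(v)=\tau$. Otherwise
$\mathrm{key}(v)=d(v,L)<\tau$. Call the test of a block $A$ {\em positive} if its inequality holds. If it is
not positive, then $d(v,(L\cup A)\setminus v)=d(v,L)$. By monotonicity and (\ref{eq:swap}), the keys of the
elements of $A\setminus(L\cup v)$ are then still correct. All other keys are recomputed. This proves the
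claim, and with it the first assertion.

Call an element {\em heavy} if its back value is at least $\tau$. The steps which append heavy elements cost
at most $Hn$ calls. The tests of level $h$ cost at most $n\lceil n/2^h\rceil$. Every other call is caused by
a positive test, and each positive test causes at most two.

Consider a block $A$ without heavy elements. The right side of lemma \ref{lem:exchange} is at most
$(\tau-1)|A|$. All terms on the left side are nonnegative integers, and a positive test of $A$ in a step with
$v\notin A$ contributes at least $1$. There are $|A|$ steps with $v\in A$. So $A$ tests positive at most
$\tau|A|$ times. A block with a heavy element is tested at most $n$ times, and each level has at most $H$
such blocks. Thus each of the $h+1$ levels has at most $(\tau+H)n$ positive tests.
\end{proof}

\subsection{Constructing a Minimum Bipartition}

Heavy elements make an order expensive, but each of them leads to a contraction. Let $1\leq\tau_0\leq n$ be
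an integer, and let $2^h$ be the least power of two which is at least $n/\tau_0$. Execute OptimalSet with
algorithm \ref{alg:order}, stopping early if the threshold drops to $0$. The back values needed for the joins
are the final keys, so they require no further calls.

There are fewer than $n$ rounds, each with at most $n$ classes and a threshold of at most $\tau_0$. Every
heavy class is joined to its predecessor, so the numbers $H$ of all rounds add up to less than $n$. Since
$\lceil n/2^h\rceil\leq\tau_0$ and $h+1\leq\log_2(4n/\tau_0)$, lemma \ref{lem:order} bounds the total number
of calls by $O(\tau_0n^2\log(2n/\tau_0))$.

If nothing is known about $\lambda$, try $\tau_0=1,2,4,\dots$ until a class is recorded. This happens at the
first $\tau_0>\lambda$, and the cost is within a constant factor of the bound for this last attempt. If all
powers of two up to $n$ fail, then $\lambda>n/2$, and we use Rizzi's algorithm. We have proved the following.

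\begin{theorem}\label{thm:upper}
Let $f$ be an integer valued submodular function with $f(\emptyset)=0$, and let $d=c_f$ be given by a lax
oracle.
\begin{enumerate}
\item For every integer $1\leq\tau\leq n$, a deterministic algorithm with $O(\tau n^2\log(2n/\tau))$ calls,
all with thresholds at most $\tau$, outputs a minimum bipartition if $\lambda<\tau$, and a $\tau$-run otherwise.
\item A minimum bipartition can be found deterministically with $O(\mu n^2\log(2n/\mu))$ calls, where
$\mu=\min\{\lambda+1,n\}$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}

We first show that certain random sequences are expensive to learn. Then we build functions for which every
run spells out $\Omega(n)$ of these sequences. In this section $n$ is assumed to be sufficiently large.

\subsection{Hidden Sequences}

Consider independent {\em hidden sequences}, each a uniformly random sequence $\pi$ of $\ell$ distinct
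elements of a known $m$-element set. Write $P(t)=\{\pi(1),\dots,\pi(t)\}$. A {\em test} names one of the
sequences and a set $Z$ with $|Z|\leq\ell$, and asks one of two questions.
\begin{itemize}
\item For a given element $x$, is there a $t\geq 1$ with $\pi(t)=x$ and $P(t)\subseteq Z$?
\item Is there a $t\geq 1$ with $P(t)=Z$?
\end{itemize}

\begin{lemma}\label{lem:hidden}
Let $r,\ell\geq 1$ and $m\geq\max\{25\ell,50\}$. An algorithm which makes at most $r\ell m/50$ tests
correctly outputs $r$ hidden sequences of its own choice with probability at most $4^{-r\ell}$.
\end{lemma}
\begin{proof}
By fixing its random bits we may assume that the algorithm is deterministic. At the end, let it apply the
second question to the set of entries of each sequence it outputs. With $s=m/25$, it then makes at most
$Q=\lfloor sr\ell\rfloor$ tests.

Let every positive answer also disclose $\pi(1),\dots,\pi(t)$. Call a test {\em productive} if it discloses
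new entries. If a test is known not to be productive, its answer can be read off the entries disclosed
earlier. If it discloses $k\geq 1$ new entries, there are at most $\ell^{k-1}$ possibilities for them: the
first $k-1$ lie in $Z$, and the last is $x$ or the remaining element of $Z$. Hence the number of possible
histories with $y$ productive tests and $D$ disclosed entries is at most
$$ \binom{Q}{y}\binom{D-1}{y-1}\ell^{D-y}. $$
Each of them prescribes $D$ entries, and so has probability at most $(m-\ell)^{-D}\leq(24s)^{-D}$.

A correct output implies $D\geq r\ell$. For such $D$ we have $\binom{Q}{y}\leq(sD)^y/y!\leq s^ye^D$.
Using $\ell\leq s$ and summing over $y$, we find that the output is correct with probability at most
$$ \sum_{D\geq r\ell}2^{D-1}\Bigl(\frac{e}{24}\Bigr)^D\leq\frac12\sum_{D\geq r\ell}4^{-D}\leq 4^{-r\ell}.
\qedhere $$
\end{proof}

\subsection{Forcing the Orders}

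Let $m=\lfloor n/5\rfloor$ and $1\leq\ell<m$. The ground set consists of
\begin{itemize}
\item an element $a$;
\item a set $K$ of $2m$ {\em switches}, divided into pairs $W_1,\dots,W_m$ of {\em partners};
\item two {\em wings} $b_i\cup M_i$, $i=1,2$, each with a centre $b_i$ and a set $M_i$ of $m$ {\em leaves};
\item a nonempty set $Y$ of remaining elements.
\end{itemize}
Put $C_j=a\cup(K\setminus W_j)$. For each wing $i$ and each pair $j$, let $\pi_{ij}$ be a hidden sequence of
$\ell$ elements of $M_i$, with prefixes $P_{ij}(t)$.

The idea is that every order leaves some pair $W_j$ to the end. Once $C_j$ is complete, the order has to
follow $\pi_{ij}$. The round then contracts $W_j$, and a contracted pair can no longer be left to the end. So
the next round needs another sequence. Two wings are used because the order may start in one of them.

Let $\chi_e(U)$ be $1$ if $e\subseteq U$, and $0$ otherwise. Let $\varphi_{ij}$ and $\psi_i$ be
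nondecreasing supermodular functions on $M_i$ which vanish on $\emptyset$, and let $\omega\geq 0$. They will
be chosen later. Omitting the argument $U$ of $\chi$, we define
\begin{align*}
g(U)={}&2\sum_{y\in Y}\chi_{\{a,y\}}+\sum_{u\in K}\chi_{\{a,u\}}+\sum_j\chi_{W_j}
 +\sum_i\Bigl(\chi_{\{a,b_i\}\cup M_i}+\sum_{x\in M_i}\chi_{\{b_i,x\}}\Bigr)\\
&+\sum_{i,j}\chi_{C_j\cup b_i}\cdot\bigl(2+\varphi_{ij}(U\cap M_i)\bigr)
 +\sum_i\chi_{K\cup\{a,b_i\}}\cdot\psi_i(U\cap M_i)+\omega\chi_V .
\end{align*}
In each term, the marginal value of every element is a nondecreasing function of $U$. So $g$ is supermodular,
and $d_g(S,T)=g(S\cup T)-g(S)-g(T)$ is the connectivity function of the submodular function $-g$. The second
line of the definition vanishes unless $U$ contains some $C_j$.

Write $\varphi(x\mid Z)=\varphi(Z\cup x)-\varphi(Z)$, and let $\Delta$ be the largest such marginal value
of any $\varphi_{ij}$. For a threshold $\theta\geq 2$, we require the following of each
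$\varphi=\varphi_{ij}$, with $\pi=\pi_{ij}$ and $P=P_{ij}$.
\begin{enumerate}
\item[(A)] For $0\leq t<\ell$, the element $\pi(t+1)$ is the unique maximizer of
$\min\{\theta,1+\varphi(x\mid P(t))\}$ over $x\in M_i\setminus P(t)$.
\item[(B)] If $P(\ell)\subseteq Z$ and $x\in M_i\setminus Z$, then $\varphi(x\mid Z)\geq 1$.
\end{enumerate}
All our functions are integer valued, so the maximum in (A) is at least $2$.

A pair $W_j$ is {\em closed} in a partition if it is a class, and {\em open} if its two elements are classes.
A partition is {\em admissible} if all its classes are singletons or closed pairs, and at least three pairs
are open.

\begin{lemma}\label{lem:force}
Assume (A) and (B). Every lax-back order with threshold $\theta$ for $d_g$ on an admissible partition has the
following properties.
\begin{enumerate}
\item Its last two classes are the elements of an open pair $W_j$.
\item If it does not start in wing $i$, then the first $\ell$ leaves of $M_i$ appear in the order $\pi_{ij}$.
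\item All back values are at most $2+\Delta$, except possibly those of the last class and of one other switch
which directly follows its partner.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ be the union of the classes placed so far, and call $d_g(B,L)$ the {\em value} of an unplaced class
$B$. The term $\omega\chi_V$ affects only the last step, so we ignore it. We use two facts. First, a leaf has
value $0$ while its centre is unplaced. Second, a switch $u$ of an open pair whose partner is unplaced has
value $1$ if $a\in L$, and $0$ otherwise. Indeed, every term which depends on $u$, except $\chi_{\{a,u\}}$,
vanishes without the partner.

{\em Up to $a$.} The only terms which do not vanish without $a$ are the $\chi_{W_j}$ and the
$\chi_{\{b_i,x\}}$. If the order starts in $Y$ or with a closed pair, then $a$ is the only class of positive
value and comes next. If it starts with a single switch, then at most the partner can come before $a$.
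Suppose it starts in a wing. While this wing is incomplete, one of its elements has positive value and all
classes outside it have value $0$. When it is complete, only $a$ has positive value. So in every case, when
$a$ is placed, each wing is complete or untouched, only the starting wing can be complete, and at least two
open pairs are untouched. All back values so far are at most $2$.

{\em The switches.} Call an unplaced class {\em urgent} if it is an element of $Y$, a closed pair, or a switch
whose partner is placed. Urgent classes now have value at least $2$, and the other switches have value $1$.
While $L$ contains no $C_j$, the elements of an untouched wing have value $0$. So only urgent classes and
switches are chosen, and an untouched open pair is entered only when no urgent class is left.

Consider the step which enters the last but one untouched open pair, say with the switch $u$. Let $W_j$ be
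the last such pair. Up to and including this step, $L$ contains no set $C_k$, so the back values are at most
$2$. After it, the only unplaced classes outside the wings are the partner $u'$ of $u$ and the two elements of
$W_j$. Only $u'$ has value at least $2$, so it comes next. It is the exceptional switch of property 3. Now
$C_j\cup Y\subseteq L$, and $W_j$ is untouched.

{\em The wings.} While $W_j$ is untouched, its elements have value $1$, and of the second line of $g$ only
the terms with $C_j$ contribute to any value. Consider a wing $i$ which was untouched at the end of the
previous stage. Its centre has value $2$ until it is placed, and no leaf precedes it. Afterwards a leaf $x$
has value $1+\varphi_{ij}(x\mid L\cap M_i)$, increased by $1$ if it is the last unplaced leaf. If
$L\cap M_i=P_{ij}(t)$ with $t<\ell$, then by (A) the only leaf of this wing which can be chosen is
$\pi_{ij}(t+1)$, and it has value at least $2$. After $\ell$ leaves, all remaining ones have value at least $2$
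by (B). So an incomplete wing always offers a class which beats the elements of $W_j$. Hence both wings are
completed, with back values at most $2+\Delta$, and $W_j$ comes last.
\end{proof}

\begin{corollary}\label{cor:spell}
Assume (A) and (B), and let $r=\lfloor(m-1)/2\rfloor$. Consider a run in which every round on an admissible
partition uses an order as in lemma \ref{lem:force} and joins only the two exceptional classes of property 3,
or only the last one, to their predecessors. Then $r$ different hidden sequences can be read off its first
$r$ orders.
\end{corollary}
\begin{proof}
Such a round closes its last pair $W_j$ and at most one other pair, and changes nothing else. As
$m-2(r-1)\geq 3$, the first $r$ partitions are admissible, and their indices $j$ are distinct. Each order shows
$j$, a wing $i$ in which it does not start, and the sequence $\pi_{ij}$.
\end{proof}

\subsection{Functions with Four Values}

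Let $\ell=\lfloor m/25\rfloor$, $\omega=0$, $\psi_i(Z)=|Z|$ and
$$ \varphi_{ij}(Z)=\bigl|\{t \mid 1\leq t\leq\ell,\ P_{ij}(t)\subseteq Z\}\bigr|+\binom{|Z|}{\ell+1}. $$
Then $g$ comes from a hypergraph as in example \ref{exp:hyper}. The edges $C_j\cup b_i\cup P_{ij}(t)$ are
called {\em hidden}. All other edges are {\em public}; they do not depend on the sequences. The second line
of $g$ contributes the public edges $C_j\cup b_i$ of weight $2$, the edges $C_j\cup b_i\cup Z$ for
$Z\subseteq M_i$ with $|Z|=\ell+1$, and the edges $K\cup\{a,b_i,x\}$ for $x\in M_i$. We define
$$ d(S,T)=\begin{cases}
3 & \text{ if } S,T\neq\emptyset \text{ and } S\cup T=V,\\
\min\{2,d_g(S,T)\} & \text{ otherwise.}
\end{cases} $$

\begin{lemma}\label{lem:four}
The function $d$ is monotone and consistent, and each of its values can be computed with at most one test.
\end{lemma}
\begin{proof}
Monotonicity is clear. Let $R,S,T$ be disjoint with $d(S,R)\geq d(T,R)$. If $R\cup S\cup T\neq V$, consistency
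follows from lemma \ref{lem:bri}. If $T=\emptyset$, then $d(S\cup R,T)=0$. If $S=\emptyset$, then
$d(S\cup R,T)=d(T,R)\leq d(S,R)=0$. In the remaining case $d(S,R\cup T)=3=d(S\cup R,T)$.

Now consider nonempty sets $S,T$ with $U=S\cup T\neq V$, and let $w$ be the weight of the public edges they
split. If $w\geq 2$, then $d(S,T)=2$. So let $w\leq 1$, and suppose that a hidden edge
$C_j\cup b_i\cup P_{ij}(t)$ is split. The edge $C_j\cup b_i$ has weight $2$ and is therefore not split; say it
lies in $T$. Then $S$ contains a leaf $x\in P_{ij}(t)$. So $\{b_i,x\}$ is split, and no other public edge is.
This has three consequences.
\begin{itemize}
\item The pair $(S,T)$ determines $i$ and $x$.
\item We have $K\not\subseteq U$, so $j$ is the only index with $C_j\subseteq U$.
\item We have $|U\cap M_i|\leq\ell$.
\end{itemize}
Whether $(S,T)$ has this form for some $i$, $j$ and $x$ can be seen from the public edges. If it does not, then
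$d(S,T)=w$. If it does, then $d(S,T)$ is $2$ or $1$, according to the answer to the first question for
$\pi_{ij}$, $x$ and $Z=U\cap M_i$.
\end{proof}

For $t<\ell$, the marginal value $\varphi_{ij}(x\mid P_{ij}(t))$ is $1$ for $x=\pi_{ij}(t+1)$ and $0$ for all
other $x$. For $|Z|\geq\ell$ all marginal values are at least $\binom{|Z|}{\ell}\geq 1$. So (A) and (B) hold
with $\theta=2$.

Clearly $\lambda=3$. Before the last step of an order, all values of $d$ that are compared equal those of
$\min\{2,d_g\}$. Hence the orders of a $3$-run for $d$ are lax-back orders with threshold $2$ for $d_g$, and
only the last class has back value $3$. By corollary \ref{cor:spell}, a $3$-run reveals $r$ hidden sequences.
By lemmas \ref{lem:hidden} and \ref{lem:four}, an algorithm with at most $r\ell m/50=\Theta(n^3)$ calls finds
one with probability at most $4^{-r\ell}$. This proves the following.

\begin{theorem}\label{thm:three}
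There is a family of monotone and consistent symmetric set functions with values in $\{0,1,2,3\}$ and
$\lambda=3$, for which every randomized algorithm constructing $3$-runs needs $\Omega(n^3)$ calls to an exact
oracle for $d$.
\end{theorem}

\subsection{Integer Valued Submodular Functions}

Let $9\leq\tau\leq n$ be an integer. We now use $d=d_g$ itself, with $\omega=\theta=\tau$. Every bipartition
has value at least $\tau$, and an element of $Y$ has degree $\tau+2$. So $\tau\leq\lambda\leq\tau+2$. If
(A) and (B) hold and $2+\Delta<\tau$, then corollary \ref{cor:spell} applies to every $\tau$-run.

Put $\ell=\min\{\lfloor(\tau-7)/2\rfloor,\lfloor m/25\rfloor\}$, which is $\Theta(\tau)$. Let $\gamma(0)=0$ and
$\gamma(t)-\gamma(t-1)=2\min\{t,\ell+2\}$. Let $\beta_{ij}(Z)$ be $1$ if $Z=P_{ij}(t)$ for some
$1\leq t\leq\ell$, and $0$ otherwise. We choose
$$ \varphi_{ij}(Z)=\gamma(|Z|)+\beta_{ij}(Z),\qquad \psi_i(Z)=\sum_j\bigl(\gamma(|Z|)-\beta_{ij}(Z)\bigr). $$

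\begin{lemma}\label{lem:convex}
These functions are nondecreasing and supermodular, they satisfy (A), (B) and $2+\Delta<\tau$, and each value
of $g$ can be computed with at most two tests.
\end{lemma}
\begin{proof}
For distinct $x,y\notin Z$ consider the second difference
$\beta(Z\cup\{x,y\})-\beta(Z\cup x)-\beta(Z\cup y)+\beta(Z)$ of $\beta=\beta_{ij}$. Its absolute value is at most
$2$, and it vanishes if $|Z|>\ell$. The second difference of $\gamma(|Z|)$ equals $2$ for $|Z|\leq\ell$ and is never
negative. So $\gamma\pm\beta$ is supermodular. Its marginal values at $\emptyset$ are at least $1$, hence all of
them are. This gives monotonicity and (B). We have $\Delta\leq 2\ell+4$, so $2+\Delta<\tau$, and the truncation
in (A) has no effect. Now (A) holds because $\beta(P_{ij}(t)\cup x)=1$ only for $x=\pi_{ij}(t+1)$.

If $K\cup a\subseteq U$, the terms $\beta_{ij}$ cancel in $g(U)$, and no test is needed. Otherwise $U$ contains
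at most one set $C_j$, and it suffices to ask the second question for $\pi_{1j}$ and $\pi_{2j}$.
\end{proof}

A value of $d$ needs three values of $g$. So lemma \ref{lem:hidden} gives a lower bound of
$r\ell m/300=\Omega(\tau n^2)$ calls.

For small $\tau$ a second choice is useful. Take $\ell=m-1$, $\psi_i=0$ and
$$ \varphi_{ij}(Z)=|Z|+\chi_{\pi_{ij}(1)}(Z)+\sum_{t=1}^{\ell-1}\chi_{\{\pi_{ij}(t),\pi_{ij}(t+1)\}}(Z). $$
At $P_{ij}(t)$ the next entry has marginal value $2$ and all other leaves have $1$. So (A) and (B) hold, and
$\Delta\leq 3$. A deterministic algorithm making $Q$ lax calls with thresholds at most $\tau$ learns no more than
if all thresholds were $\tau$, so it has at most $(\tau+1)^Q$ possible outputs. Each of them names $r$ sequences
correctly with probability at most $(m!)^{-r}$. Success with probability $1/2$ therefore requires
$(\tau+1)^Q\geq(m!)^r/2$, and by averaging the same holds for randomized algorithms. Taking both families
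together, we obtain the following.

\begin{theorem}\label{thm:submod}
For every integer $9\leq\tau\leq n$ there is a family of integer valued submodular functions $f$, not necessarily
symmetric, such that $c_f$ has $\tau\leq\lambda\leq\tau+2$ and every randomized algorithm constructing
$\tau$-runs for these $c_f$ needs
\begin{enumerate}
\item $\Omega(\tau n^2)$ calls, even to exact oracles for $f$ and $c_f$, and
\item $\Omega(n^2\log n/\log\tau)$ calls, if it only uses the lax oracle with thresholds at most $\tau$.
\end{enumerate}
\end{theorem}

Thus the first part of theorem \ref{thm:upper} is optimal up to the factor $\log(2n/\tau)$ for $9\leq\tau\leq n$.
It is optimal up to a constant factor if $\tau\geq 9$ is fixed, and also if $\tau=\Theta(n)$.

\subsection{Symmetric Submodular Functions}

If the threshold need not be small, a random perturbation of the complete graph is enough. Let
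$q=\lfloor n/4\rfloor$. For $q<|U|<2q$ choose $\varepsilon(U)=\varepsilon(V\setminus U)$ independently and
uniformly in $[0,1]$, and let $\varepsilon$ vanish on all other sets. Put
$$ f(U)=|U|(n-|U|)-\varepsilon(U). $$
The first term has second differences $-2$, so $f$ is symmetric and submodular. For $d=c_f$ we have
$\lambda=2(n-1)$ and
$$ d(B,L)=2|B||L|+\varepsilon(B\cup L)-\varepsilon(B)-\varepsilon(L). $$
The {\em greedy path} from a set of size $q$ consists of the $q-1$ sets obtained by repeatedly adding the element
which maximizes $\varepsilon$ on the enlarged set. With probability $1$ there are no ties.

\begin{lemma}\label{lem:paths}
The prefixes of the first $r=\lfloor n/10\rfloor$ orders of a $\lambda$-run contain $r$ greedy paths, no two
of which have a set in common.
\end{lemma}
\begin{proof}
Suppose that the current partition consists of singletons and fewer than $r$ pairs. While $|L|\leq 2r$ the
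perturbation plays no role, and a pair has value $4|L|<\lambda$, twice that of a singleton. So after the first
class, all pairs are placed. After that, a singleton $v$ has value $2|L|+\varepsilon(L\cup v)-\varepsilon(L)$,
which is below $\lambda$ except in the last step. Hence the prefixes of sizes $q+1,\dots,2q-1$ form a greedy path,
and the round joins exactly the last two singletons. By induction this holds in the first $r$ rounds. The pair
joined in a round lies in no set of that round's path, but in all sets of the later paths.
\end{proof}

Call a set {\em high} if $\varepsilon>1-20/n$. Fix a starting set. Each step of its greedy path takes the maximum
of more than $n/2$ values which are independent of the earlier steps. So, given these steps, it misses a high set
with probability at most $e^{-10}$. At least half of the steps do so with probability at most $(2e^{-5})^{q-1}$,
which is $o(2^{-n})$. Thus with probability $1-o(1)$ every greedy path contains at least $(q-1)/2$ high sets.
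In that case a $\lambda$-run exhibits at least $r(q-1)/2=(1-o(1))n^2/80$ different high sets of size less than $2q$.

Now consider an algorithm which evaluates $f$ at most $Q$ times. Let it also evaluate the fewer than $n^2$
prefixes of its first $r$ orders. A set which is evaluated for the first time, a set and its complement being
counted as one, is high with probability at most $20/n$. So the expected number of high sets found is at most
$20(Q+n^2)/n$. By Markov's inequality, the algorithm succeeds with probability at most
$(1600+o(1))Q/n^3+o(1)$. As a value of $c_f$ needs three values of $f$, we arrive at our last result.

\begin{theorem}\label{thm:symm}
There is a family of real valued symmetric submodular functions $f$ for which every randomized algorithm
constructing $\lambda$-runs for $c_f$ needs $\Omega(n^3)$ calls to exact oracles for $f$ and $c_f$.
\end{theorem}

\section{Conclusion}

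The threshold of \cite{Bri06} was meant to allow cheaper oracle calls, fewer calls per order, and fewer rounds. As
far as the total number of calls is concerned, its worst case effect is now known up to a logarithmic factor in
the following cases.
\begin{itemize}
\item For connectivity functions of integer valued submodular functions and $9\leq\tau\leq n$, a run costs between
$\Omega(\tau n^2)$ and $O(\tau n^2\log(2n/\tau))$ calls. The gain known for graphs thus extends to all these
functions.
\item For general monotone and consistent functions, a run costs $\Theta(n^3)$ calls, already with four values
and threshold $3$.
\item For real valued symmetric submodular functions, a run costs $\Theta(n^3)$ calls.
\end{itemize}

We do not know the cost of a run for general functions with values in $\{0,1,2\}$, nor whether theorem
\ref{thm:submod} holds with symmetric $f$. Above all, our hard functions make the orders expensive, while their
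minimum bipartitions are easy to name. Whether arbitrary monotone and consistent functions can be minimized with
$o(n^3)$ calls remains open. Theorem \ref{thm:three} shows that such an algorithm cannot come from a faster
construction of the lax-back orders of a run, even for functions with only four values.

\end{document}
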